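# ON FINITELY TERMINATING PARAMETER CHOICES FOR THE PARTIALLY SIMULTANEOUS HILDRETH METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the partially simultaneous version of Hildreth's algorithm, with positive convex weights and relaxation parameters in $(0,2)$, can reach the exact solution with parameters that do not depend on the right-hand side or the starting point. Every matrix with independent rows admits one finite list of steps that does so if and only if the class of blocks is *triangular*. For an arbitrary matrix and arbitrary blocks, a periodic choice terminates for almost every feasible right-hand side. If every single row is a block, a periodic choice terminates for every feasible right-hand side. Exact arithmetic is assumed, and no general upper bound on the number of steps is given.

*AMS Subject Classification:* 65F10, 90C20, 90C33.
*Key words:* Quadratic programming, row-action method, finite termination.

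**1. Introduction.** Hildreth's procedure [6] approximates the point of least norm in a polyhedron $\{x\mid Ax\le b\}$, using one row of $A$ at a time. Lent and Censor [10] added relaxation parameters and almost cyclic control, and Iusem and De Pierro [8] gave a version which averages over all the rows. Yang [13] included both in his partially simultaneous iterative row-action (PSIRA) algorithm. It works with blocks of rows, which may overlap, and its weights and relaxation parameter may change at every step. He proved convergence in the feasible case.

Hildreth's method is known to converge linearly, see Iusem and De Pierro [9] and Luo and Tseng [11]. Less is known about reaching the solution exactly. Bauschke, Burachik, Herman and Kaya [1] give sufficient conditions under which the closely related algorithm of Dykstra is finite for two sets, and show that it can also stall for arbitrarily long. The reflection method of Motzkin and Schoenberg [12] is finite when the polyhedron has interior points, but it finds only a feasible point. We borrow its mechanism in Lemma 6.

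Variable parameters can make a linear iteration finite. Richardson's method terminates if its step lengths are the reciprocals of the eigenvalues, although such steps usually lie outside the range in which descent is guaranteed. Hendrickx, Shi and Johansson [5] obtain exact averaging on a connected undirected graph from finitely many stochastic matrices with positive diagonals. Inequalities make the iteration only piecewise linear. Bok and Altschuler [2], who accelerate the projected gradient method by variable steps, point out that the classical polynomial arguments do not carry over when projections are present.

In this paper we ask for which classes of blocks Yang's parameters can be chosen, knowing only $A$, so that the algorithm is finite. For matrices with independent rows, Theorem 1 gives a combinatorial condition which is necessary and sufficient. When it holds, one finite list of steps serves for all right-hand sides and starting points. When it fails, there is a problem on which no choice of parameters terminates. In particular, for every symmetric positive definite matrix, a fixed finite list of projected overrelaxation steps [3] with parameters in $(0,2)$ solves all the associated linear complementarity problems exactly. Theorem 2 treats arbitrary matrices by periodic parameters, under a nondegeneracy condition that can be dropped when every single row is a block. Theorem 3 shows that dependent rows exclude a uniform number of steps, and that relaxation parameters close to 2 may be needed.

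**2. Schedules for the PSIRA algorithm.** We consider the problem

$$\min \tfrac12\|x\|^2\quad\text{such that } Ax\le b, \tag{2.1}$$

where $A$ has nonzero rows $a_i\in R^n$, $i\in I\equiv\{1,\dots,m\}$. We call $b$ *feasible* if the constraints are consistent, and then denote the solution by $x^*$. Let $\Pi\equiv\{I_1,\dots,I_s\}$ be a class of nonempty sets, called *blocks*, whose union is $I$.

Rescaling the constraints only rescales the dual variables of the algorithm, so we assume $\|a_i\|=1$. The algorithm of [13] then takes the following form.

**PSIRA Algorithm.**

*Initialization:* $z^{(0)}\in R^m_+$ is arbitrary.

*Typical step:* with $x^{(k)}=-A^tz^{(k)}$,

$$z_i^{(k+1)}=\max\bigl\{0,\ z_i^{(k)}-r^{(k)}\lambda_i^{(k)}\bigl(b_i-\langle a_i,x^{(k)}\rangle\bigr)\bigr\},\qquad i\in I.$$

Here $0<r^{(k)}<2$, and the weights $\lambda_i^{(k)}$ are positive on a block $J_k\in\Pi$, vanish elsewhere, and have sum 1.

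The algorithm *terminates* if some $z^{(N)}$ is an optimal vector of multipliers for (2.1). Then $z^{(k)}=z^{(N)}$ and $x^{(k)}=x^*$ for all $k\ge N$.

DEFINITION 1. A *step* is a vector $d=r\lambda\in R_+^m$ whose support is a block and whose components have sum $r<2$. A *schedule* is a finite sequence of steps. It *involves* row $i$ if one of its steps has $d_i>0$, and it is *complete* if it uses every block. We write $UV$ for $U$ followed by $V$, and $U^p$ for $p$ repetitions of $U$.

When a complete schedule is repeated periodically, the control is almost cyclic and the parameters take finitely many values. All the conditions on control, relaxation and weights in [13, Theorem 1] are therefore satisfied.

DEFINITION 2. The class $\Pi$ is *triangular* if the rows can be numbered so that each $i\in I$ is the largest element of some block $B_i$.

REMARK 1. A class containing all singletons is triangular, and so is $\{\{1\},\{1,2\},\dots,\{1,\dots,m\}\}$. A partition is triangular only if it consists of singletons.

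LEMMA 1. *$\Pi$ is triangular if and only if every nonempty $K\subset I$ meets some block in exactly one element.*

Proof. If $\Pi$ is triangular and $i=\min K$, then $B_i\cap K=\{i\}$. Conversely, suppose the numbers $1,\dots,i-1$ have been assigned. Take for $B_i$ a block containing exactly one unnumbered row, and give that row the number $i$. ∎

Sets $K$ violating this condition are the *stopping sets* of coding theory, where the same elimination argument is used [4].

REMARK 2. Here is a small instance of what will be proved. Let $m=2$, $c=\langle a_1,a_2\rangle$, $0<c^2<1/2$ and $\omega=1/(1-c^2)$, and let $e_i$ be the unit coordinate vectors. The seven steps

$$e_1,\ \omega e_2,\ e_1,\ \omega e_2,\ e_1,\ e_2,\ e_1$$

terminate for all $b$ and $z^{(0)}$.

Indeed, after a step $e_1$ the slack of the second row is $\varphi(t)=t+b_2+c(-b_1-ct)^+$, where $t=z_2$. This function has slope 1 on a closed half-line $P$ and slope $1/\omega$ on the opposite half-line $Q$. Let $\bar t$ be its zero. The map $h(t)=t-\omega\varphi(t)$ is nonincreasing, nonexpansive, constant on $Q$, and fixes $\bar t$. Hence $h(h(t))=\bar t$ if $\bar t\in Q$, and $h(h(t))\in P$ if $\bar t\in P$. In either case the step $e_2$ then gives $\bar t$. If $\bar t\ge0$, this reasoning also applies to the actual update $h^+$. If $\bar t<0$, it shows that some update is truncated, after which $z_2$ keeps its optimal value 0.

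**3. Termination theorems for the PSIRA algorithm.** Call a feasible $b$ *regular* if the rows active at $x^*$ are linearly independent, and *nondegenerate* if in addition their multipliers are positive.

Almost every feasible $b$ is nondegenerate. To see this, let $K$ be the active set. If its rows are dependent, then $b_K=A_Kx^*$ lies in a proper subspace. Otherwise the multipliers are $-(A_KA_K^t)^{-1}b_K$. Thus the exceptional $b$ lie in finitely many hyperplanes.

We shall prove the following theorems.

THEOREM 1. *The following properties of $\Pi$ are equivalent.*

(a) *$\Pi$ is triangular.*

(b) *For every matrix $A$ with $m$ linearly independent rows there is one schedule by the end of which the algorithm has terminated, for every $b\in R^m$ and every $z^{(0)}\in R^m_+$.*

(c) *For every such $A$, every $b$ and every $z^{(0)}$, there is a terminating schedule, which may depend on all three.*

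THEOREM 2. *Let $A$ be any matrix with nonzero rows. In each of the following cases there is a complete schedule, depending only on $A$ and $\Pi$, whose periodic repetition terminates for every $z^{(0)}\in R^m_+$ and every $b$ of the stated kind:*

(a) *$\Pi$ is arbitrary and $b$ is nondegenerate;*

(b) *$\Pi$ is triangular and $b$ is regular;*

(c) *$\Pi$ contains all singletons and $b$ is feasible.*

*In case* (a) *the blocks can be taken in the cyclic order $I_1,\dots,I_s$.*

THEOREM 3. *Let $\Pi$ be arbitrary.*

(a) *If the rows of $A$ are dependent, then for every $N$ there are a feasible $b$ and a $z^{(0)}$ for which no schedule of $N$ steps terminates.*

(b) *Let $m=2$, $\langle a_1,a_2\rangle=-\cos\theta$ with $0<\theta<\pi/2$, $b=-AA^t(1,1)^t$ and $z^{(0)}=0$. No schedule whose relaxation parameters are all at most $2/(1+\sin\theta)$ terminates.*

The bound in Theorem 3(b) is Young's optimal relaxation factor [14] for this matrix.

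The proofs use induction over problems in which some dual variables are deleted and others lose their sign constraints. For $C\subset K\subset I$ and $b\in R^K$, put

$$Z(K,C)\equiv\{z\in R^K\mid z_i\ge0\text{ for } i\in C\},\qquad x(z)\equiv-\sum_{i\in K}z_ia_i .$$

Let $P(K,C,b)$ be the problem of minimizing

$$f(z)\equiv\tfrac12\|x(z)\|^2+\langle b,z\rangle$$

over $Z(K,C)$. The gradient of $f$ has components $g_i(z)=b_i-\langle a_i,x(z)\rangle$. We let any $d\in R^m_+$ act on this problem by

$$z_i'=\begin{cases}\max\{0,\ z_i-d_ig_i(z)\} & \text{if } i\in C,\\ z_i-d_ig_i(z)&\text{if } i\in K\setminus C,\end{cases}\tag{3.1}$$

ignoring the components of $d$ outside $K$. The problem $P(I,I,b)$ is the dual of (2.1). It has a minimizer when $b$ is feasible, and for it (3.1) is the typical step.

A point of $Z(K,C)$ is a minimizer exactly when $g_i=0$ for $i\notin C$, and $g_i\ge0$, $g_iz_i=0$ for $i\in C$. If $z^*$ is a minimizer, $x^*=x(z^*)$ and $g^*=g(z^*)$, then

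$$F(z)\equiv f(z)-f(z^*)=\tfrac12\|x(z)-x^*\|^2+\langle g^*,z\rangle. \tag{3.2}$$

Both terms are nonnegative on $Z(K,C)$, so all minimizers have the same $x^*$ and $g^*$.

DEFINITION 3. A schedule *solves* $P(K,C,b)$ from $z$ if it takes $z$ to a minimizer. It is *null* for $(K,C)$ if it solves $P(K,C,0)$ from every $z\in Z(K,C)$. It is *universal* for $(K,C)$ if it solves $P(K,C,b)$ from every such $z$ for every $b\in R^K$.

LEMMA 2. (a) *A step with relaxation parameter $r$ satisfies $f(z)-f(z')\ge(1/r-1/2)\|z'-z\|_1^2$.*

(b) *Every step fixes every minimizer.*

(c) *The result of a schedule is a Lipschitz and positively homogeneous function of $(b,z)$.*

(d) *If $h\in R^K$ vanishes on $C$, then $z\mapsto z-h$ carries the iterates and minimizers of $P(K,C,b)$ to those of $P(K,C,g(h))$.*

(e) *If a schedule does not involve $q\in K$, then $z_q$ is constant, and the other components evolve as in $P(K\setminus\{q\},C\setminus\{q\},b')$, where $b_i'=b_i+z_q\langle a_i,a_q\rangle$.*

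Proof. Let $\Delta=z'-z$. By (3.1), $g_i\Delta_i\le-\Delta_i^2/d_i$ when $d_i>0$. The Cauchy–Schwarz inequality gives $\langle g,\Delta\rangle\le-\|\Delta\|_1^2/r$. Since $\|x(\Delta)\|\le\|\Delta\|_1$, we obtain (a), and (b) follows. The remaining statements are read off from (3.1). ∎

By (b), a schedule that contains a null or universal schedule as a consecutive segment has the same property.

We use Hoffman's theorem [7] in the following form: the distance from $z$ to a nonempty polyhedron $\{y\mid Gy\le h\}$ is at most $\alpha\|(Gz-h)^+\|$, where $\alpha$ depends only on $G$.

LEMMA 3. *Suppose $P(K,C,b)$ has a minimizer, the schedule $W$ involves every row of $K$, and $0<\eta<E$. Then some power of $W$ maps $\{F\le E\}$ into $\{F\le\eta\}$.*

Proof. It suffices to show that $W$ lowers $F$ by at least a fixed positive amount on $\{\eta\le F\le E\}$. Otherwise there are points $z^\nu$ in this set at which the decrease tends to zero. By Lemma 2(a), all the displacements made by $W$ from $z^\nu$ tend to zero. Considering a step that involves $i$, we get

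$$g_i(z^\nu)\to0\quad(i\notin C),\qquad \min\{z_i^\nu,g_i(z^\nu)\}\to0\quad(i\in C).$$

By (3.2), $x(z^\nu)$ and $\langle g^*,z^\nu\rangle$ are bounded. Hoffman's theorem gives minimizers $y^\nu$ such that $z^\nu-y^\nu$ is bounded. We may also assume that $g(z^\nu)$ converges. If the limit of $g_i(z^\nu)$ is nonzero, then it is positive, $i\in C$, and $z_i^\nu\to0$. Consequently

$$\limsup_{\nu\to\infty}\ \langle g(z^\nu),z^\nu-y^\nu\rangle\le0 .$$

But by convexity this inner product is at least $F(z^\nu)\ge\eta$. ∎

For a minimizer $\bar z$ of $P(K,C,\bar b)$, with gradient $\bar g$, define its *local pair* by

$$K'\equiv\{i\in K\mid\bar g_i=0\},\qquad C'\equiv\{i\in C\cap K'\mid \bar z_i=0\}.$$

LEMMA 4. *Let $\delta>0$ be a lower bound for the positive numbers among $\bar g_i,\bar z_i$, $i\in C$. Let $U,V$ be schedules, with $V$ involving every row of $K$. There is $\rho>0$, depending only on $A,\delta,U,V$, with the following property. If $z\in Z(K,C)$,*

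$$\|b-\bar b\|+\|z-\bar z\|<\rho,$$

*and $U$ solves $P(K',C',b_{K'})$ from every starting point, then $VU$ solves $P(K,C,b)$ from $z$.*

Proof. By Lemma 2(b),(c), throughout $VU$ the iterates and gradients are within $O(\rho)$ of $\bar z$ and $\bar g$. Take $\rho$ small. If $i\in K\setminus K'$, then $i\in C$, $z_i=O(\rho)$ and $g_i\ge\delta/2$. Hence the first step involving $i$ sets $z_i$ to zero, and it stays zero. If $i\in(C\cap K')\setminus C'$, then $z_i\ge\delta/2$ throughout, so this component is never truncated.

During $U$, therefore, the components in $K'$ evolve as in $P(K',C',b_{K'})$ and reach a minimizer of that problem. The remaining components have $z_i=0$ and $g_i>0$, so the optimality conditions of $P(K,C,b)$ hold. ∎

The next lemma reduces termination to the construction of null schedules.

LEMMA 5. *Suppose $P(K,C,b)$ has a minimizer, $U$ is null for the local pair of every minimizer, and $V$ involves every row of $K$. For every $E$, some power of $VU$ solves $P(K,C,b)$ from all $z$ with $F(z)\le E$.*

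Proof. Let $(K',C')$ be the local pair of a minimizer $\bar z$. Lemma 2(d), with $h=\bar z_{K'}$, shows that $U$ solves $P(K',C',b_{K'})$ from every point.

By Lemma 3, it suffices to find $\eta>0$ such that $VU$ solves the problem whenever $F(z)\le\eta$. Suppose instead that it fails from points $z^\nu$ with $F(z^\nu)\to0$. After passing to a subsequence, there are $T\subset C$ and $\delta>0$ such that $z_i^\nu\to0$ on $T$ and $z_i^\nu\ge2\delta$ on $C\setminus T$. By (3.2), $T$ contains every $i$ with $g_i^*>0$. We decrease $\delta$ so that it is below these numbers $g_i^*$.

Now

$$-\sum_{i\in K\setminus T}z_i^\nu a_i\to x^*,$$

so $x^*$ lies in the span of these rows. We can thus set the components of $z^\nu$ in $T$ to zero, and change the others by amounts tending to zero, to obtain $\bar z^\nu$ with $x(\bar z^\nu)=x^*$. For large $\nu$, its components in $C\setminus T$ are at least $\delta$, and it is a minimizer by (3.2). Lemma 4 applies at $\bar z^\nu$ with a radius independent of $\nu$. Since $\|z^\nu-\bar z^\nu\|\to0$, this is a contradiction. ∎

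Call $K$ *independent* if its rows are linearly independent. By a *single-row move* we mean the action (3.1) of a vector $re_i$, whether or not $\{i\}$ is a block. We first treat one starting point, using moves which are nearly the reflections of [12].

LEMMA 6. *Let $K$ be independent, $b=0$ and $z\in Z(K,C)$. Finitely many single-row moves with parameters in $(0,2)$ take $z$ to $0$ without truncation. For each $i$ in the support of $z$, the last move on row $i$ is made at a point where $g_i\ne0$, and its parameter is the value of $z_i/g_i$ there.*

Proof. Let $z\neq0$, $f_0=f(z)>0$ and $\ell=\|z\|_1$. Put $r_\nu=2-2^{-\nu-2}$ for $\nu\ge1$. As long as $f\ge f_0/2$ and $\|z\|_1\le\ell$, the identity $\sum_i z_ig_i=2f$ gives a row $i$ with

$$z_i\ne0,\qquad g_i\operatorname{sgn}z_i\ge f_0/\ell .$$

Make the $\nu$-th move on such a row. If $z_i/g_i\le r_\nu$, use the parameter $z_i/g_i$, which makes $z_i$ zero, and stop.

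Otherwise use $r_\nu$. This preserves the sign of $z_i$ and lowers $\|z\|_1$ by at least $f_0/\ell$. Since $g_i^2\le2f\le2f_0$, it lowers $f$ by

$$\tfrac12r_\nu(2-r_\nu)g_i^2\le2^{-\nu-1}f_0 .$$

These losses sum to at most $f_0/2$, so the construction can be continued. As $\|z\|_1$ cannot become negative, a component is made zero after finitely many moves. Start again from the new point. Zero components are never touched, so at most $|K|$ rounds are needed. ∎

The main construction follows.

LEMMA 7. *Let $\Pi$ be triangular, $K$ independent and $C\subset K$. There is a universal schedule for $(K,C)$ which uses only the blocks $B_i$, $i\in K$.*

Proof. We use induction on $|K|+|C|$. For empty $K$ take the empty schedule. Otherwise let $q=\max K$, and let $U_0$ be the universal schedule already obtained for $(K\setminus\{q\},C\setminus\{q\})$. It does not involve $q$. By Lemma 2(e), it minimizes $f$ exactly with $z_q$ held fixed. This partial minimizer is unique, because $K$ is independent.

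(i) *For $b=0$, each given point can be taken to $0$.* It suffices to make $z_q$ zero and then apply $U_0$. If $z_q\ne0$, take the moves of Lemma 6 that precede the last move on row $q$. They lead to a point where $g_q\ne0$ and $0<z_q/g_q<2$.

Replace each of these moves $re_i$ by a nearby step with support $B_i$. By continuity, the new end point still has $g_q\neq0$ and $0<z_q/g_q<2$. Now take a step on $B_q$ with $d_q=z_q/g_q$ and sufficiently small positive entries on the rest of $B_q$. It makes $z_q$ exactly zero.

(ii) *There is a null schedule.* Let $b=0$. By homogeneity, $U_0$ maps $Z(K,C)$ into at most two rays. They are generated by the partial minimizer $u^+$ with $z_q=1$ and, if $q\notin C$, the partial minimizer $u^-$ with $z_q=-1$.

By (i), some schedule $W^+$ takes $u^+$ to $0$, and some schedule $W^-$ takes the image of $u^-$ under $W^+$ to $0$. If $q\in C$, let $W^-$ be empty. By Lemma 2(b),(c), the schedule $H=U_0W^+W^-$ takes all of $Z(K,C)$ to $0$.

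(iii) *There is a universal schedule.* Given $b$, independence provides an $h$ vanishing on $C$ such that $g_i(h)=0$ for $i\notin C$. By Lemma 2(d), we need only consider $b$ vanishing outside $C$. The case $b=0$ is settled by $H$, so by homogeneity assume $\|b\|=1$. The result of $H$ is Lipschitz in $b$ and is zero for $b=0$. Its norm is therefore at most a constant $L$, whatever the starting point. It remains to treat the compact set

$$X=\{(b,z)\mid b_{K\setminus C}=0,\ \|b\|=1,\ z\in Z(K,C),\ \|z\|\le L\}.$$

Let $U$ be the concatenation of the universal schedules for all pairs $(K',C')\ne(K,C)$ with $K'\subset K$ and $C'\subset C\cap K'$. Let $V$ consist of one step on each $B_i$, $i\in K$.

Take $(\bar b,z)\in X$, and let $\bar z$ be the minimizer for $\bar b$. Its local pair differs from $(K,C)$. Otherwise $\bar g=0$ and $\bar z_C=0$, so that

$$0=\langle\bar g,\bar z\rangle=\|x(\bar z)\|^2+\langle\bar b,\bar z\rangle=\|x(\bar z)\|^2,$$

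which gives $\bar z=0$ and then $\bar b=\bar g=0$.

By Lemma 4, $VU$ solves the problem for all data in a neighborhood of $(\bar b,\bar z)$. By Lemma 3, (3.2) and independence, the images of $z$ under the powers of $VU$ converge to $\bar z$. By continuity, some power of $VU$ solves the problem for all data near $(\bar b,z)$, and so do all higher powers. Finitely many such neighborhoods cover $X$. Hence $H(VU)^p$ is universal for large $p$. ∎

For general blocks we cannot hold a variable fixed. In the absence of sign constraints, the implicit function theorem serves instead.

LEMMA 8. *Let $\Pi$ be arbitrary and $K$ independent. There is a null schedule for $(K,\emptyset)$ consisting of whole cycles through $I_1,\dots,I_s$.*

Proof. For $b=0$ and $C=\emptyset$, all steps act linearly. It suffices to take any one given vector $z\ne0$ to $0$ by whole cycles. Indeed, doing this to a nonzero vector in the range of the schedule built so far lowers the rank, and at most $|K|$ repetitions give rank zero.

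Let $Y$ be the span of all vectors obtainable from $z$ by single-row moves with parameters in $[0,2)$. It is invariant under each map $y\mapsto g_i(y)e_i$, hence under every step. Let $T$ be the set of coordinates that do not vanish identically on $Y$.

For each $i\in T$, some sequence of moves makes the $i$-th component of $z$ nonzero. Concatenate these sequences and regard all their parameters as variables. Each component in $T$ of the result is a nonzero polynomial, as one sees by setting the parameters of the other sequences to zero. Thus some choice of parameters in $(0,2)$ leads to a vector with support exactly $T$. Continue with the moves of Lemma 6.

Let $t_i$ be the parameter of the last move on row $i\in T$. Regard $t=(t_i)$ as variable near its present value $t^0\in(0,2)^T$. Replace every move $re_i$ by a cycle of $s$ steps: give each step the entry $\varepsilon$ throughout its block, and add $r$ to the $i$-th entry in one block containing $i$. Let $\Phi(t,\varepsilon)\in R^T$ consist of the components in $T$ of the final vector.

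The map $\Phi$ is polynomial, and $\Phi(t^0,0)=0$. Order $T$ according to the times of the last moves. For $\varepsilon=0$, component $i$ does not change after its last move. Hence $\partial\Phi/\partial t$ at $(t^0,0)$ is triangular, and its diagonal entries are the nonzero numbers $-g_i$ of Lemma 6.

The implicit function theorem gives $t(\varepsilon)\to t^0$ with $\Phi(t(\varepsilon),\varepsilon)=0$. For small $\varepsilon>0$, all the steps satisfy Definition 1. The final vector belongs to $Y$ and vanishes on $T$, so it is zero. ∎

Next we remove the assumption of independence when single rows are available.

LEMMA 9. *If $\Pi$ contains all singletons, every pair $C\subset K\subset I$ has a null schedule using only the blocks $\{i\}$, $i\in K$.*

Proof. We use induction on $|K|$. If $K$ is independent, apply Lemma 7 with $B_i=\{i\}$.

Suppose the rows in $K\setminus C$ are dependent. Choose $h$ vanishing on $C$, with $x(h)=0$ and $h_q=1$ for some $q\notin C$. By Lemma 2(d), subtracting $z_qh$ reduces us to starting points with $z_q=0$. A null schedule for $(K\setminus\{q\},C)$ then suffices.

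In the remaining case, some $q\in C$ has $a_q$ in the span of the other rows of $K$. Put $K_0=K\setminus\{q\}$ and $C_0=C\setminus\{q\}$. Let $U$ be the concatenation of the null schedules for all pairs contained in $K_0$, and let $V$ consist of the steps $e_i$, $i\in K_0$. Neither involves $q$. If $z_q=0$, then $U$ solves $P(K,C,0)$ and subsequent steps change nothing. By homogeneity, it remains to treat $z_q=1$.

The other components then evolve as in $P(K_0,C_0,b')$, with $b_i'=\langle a_i,a_q\rangle$. Up to a constant, the objective of this problem is half the squared distance from $a_q$ to a variable point of a polyhedral cone, so it has a minimizer. For right-hand side zero, $U$ makes $\sum_{i\in K_0}z_ia_i$ vanish. For right-hand side $b'$, Lemma 2(c) therefore bounds this sum, and hence the objective, after $U$, uniformly in the starting point. By Lemma 5, some $U(VU)^p$ solves $P(K_0,C_0,b')$ from every starting point.

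All the resulting points $z\in Z(K,C)$ have the same $x=x(z)$ and the same gradient components $g_i=-\langle a_i,x\rangle$, $i\in K_0$. If these components all vanish, then $x$ is orthogonal to the span of the rows of $K$. It also lies in that span, so $x=0$ and we are done. Otherwise $g_j>0$ for some $j\in C_0$, and all the resulting points have $z_j=0$. We finish by appending the null schedule for $(K\setminus\{j\},C\setminus\{j\})$. ∎

Proof of Theorem 1. Lemma 7 with $K=C=I$ shows that (a) implies (b), and clearly (b) implies (c).

Suppose $\Pi$ is not triangular. By Lemma 1, there is a nonempty $K$ that meets no block in exactly one element. Choose unit vectors with $\langle a_i,a_j\rangle=-1/m$ for distinct $i,j\in K$, and with all other distinct pairs orthogonal. The prescribed Gram matrix is strictly diagonally dominant, so such vectors exist and are independent. Let $b=0$, and let $z^{(0)}\ne0$ be supported in $K$. The components outside $K$ remain zero, and the only minimizer is $0$.

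Suppose a step $d$ on a block $J$ takes an iterate $z\ne0$ to $0$. Then $J$ meets $K$, and for each $i\in J\cap K$,

$$z_i\le d_i\Bigl(z_i-\frac1m\sum_{j\ne i}z_j\Bigr).$$

If $z_i=0$, the right side is negative, which is impossible. Thus $z_i>0$ and $d_i\ge1$. Since $J\cap K$ has at least two elements, this contradicts $\sum_i d_i<2$. Hence (c) fails. ∎

Proof of Theorem 2. In the local pair $(K',C')$ of a minimizer of $P(I,I,b)$, the set $K'$ consists of the rows active at $x^*$. It is independent if $b$ is regular, and in addition $C'=\emptyset$ if $b$ is nondegenerate.

Let $U$ be the concatenation of schedules for all the pairs covered by Lemma 8 in case (a), by Lemma 7 in case (b), and by Lemma 9 in case (c). Let $V$ be one cycle through $I_1,\dots,I_s$. Then $VU$ is complete and depends only on $A$ and $\Pi$. By Lemma 5, its periodic repetition terminates from every starting point. In case (a) it consists of whole cycles. ∎

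Proof of Theorem 3. (a) Choose $u$ with $A^tu=0$ and $u_j=1$ for some $j$. Choose $\bar z\ge0$ with $\bar z_j=0$ and $\bar z+u\ge0$. For $\varepsilon>0$, put

$$b=-AA^t\bar z+\varepsilon e_j,\qquad z^{(0)}=\bar z+u .$$

Then $b$ is feasible, $\bar z$ is a minimizer, and $g^*=\varepsilon e_j$. Every minimizer has $z_j=0$, whereas $z_j^{(0)}=1$. Since $F(z^{(0)})=\varepsilon$, Lemma 2(a) and (3.2) give $|g_j|\le\varepsilon+\sqrt{2\varepsilon}$ at every iterate. So $N$ steps change $z_j$ by at most $2N(\varepsilon+\sqrt{2\varepsilon})$, which is less than 1 for small $\varepsilon$.

(b) The only minimizer is $(1,1)$. Put $w=(1,1)-z$ and

$$\gamma=\frac{\cos\theta}{1+\sin\theta},\qquad \omega=\frac2{1+\sin\theta}=1+\gamma^2 .$$

The convex set $\Gamma=\{w\mid w_1,w_2>0,\ \gamma\le w_1/w_2\le1/\gamma\}$ contains the initial $w$ and excludes $0$. An untruncated move on row 1 with parameter $\omega$ keeps $w_2$ and changes the ratio $t=w_1/w_2$ to $2\gamma-\gamma^2t$. For $w\in\Gamma$, this lies in $[\gamma,2\gamma-\gamma^3]\subset[\gamma,1/\gamma]$.

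By symmetry and convexity, $\Gamma$ is invariant under all untruncated single-row moves with parameters in $[0,\omega]$. A step with $r\le\omega$ produces a convex combination of the results of such moves, since truncation only shortens a move. Thus $w$ never leaves $\Gamma$. ∎

REMARK 3. Lemmas 5 and 7 use compactness, and we claim no upper bound on the lengths of the schedules. We have also not determined whether Theorem 2(c) extends to every triangular class. By Theorem 1, it cannot extend to any other class.
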